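\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{On the small-ball condition for Chebyshev dictionaries under an arbitrary design}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Histograms, piecewise polynomials and trigonometric polynomials have poor
small-ball constants under the uniform design. We ask whether this has a
common cause, and whether another design could repair it. We first show that
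counting sign changes is enough. If the functions of a $D$-dimensional model
change sign at most $D-1$ times, then under every design its small-ball
constant at level $\kappa_0\le1$ is at most $C\ln(2D/\kappa_0)/D$, with $C$
absolute. The Fourier dictionary attains this order, so it is essentially the
best dictionary of the class. Its constant is equivalent to $\ln D/(\pi D)$,
which answers a question of Saumard. The underlying result is a reverse
Nikolskii inequality, valid for all weak Chebyshev systems and all measures.
We then show, for all these models and designs, that the excess risk of any
estimator has polynomial tails over an exponentially long range, and that
stability of least squares requires a sample size of order at least $D\ln D$.

\medskip
Keywords: linear aggregation, small-ball property, Chebyshev system, total
positivity, Nikolskii inequality.
\end{abstract}

\section{Introduction}

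Let $(X_i,Y_i)_{i=1}^n$ be independent copies of a pair $(X,Y)\in\X\times\R$
with $\E[Y^2]<\infty$. We write $P^X$ for the law of the design and $s_*$ for
the regression function. In \textit{linear aggregation}, a dictionary spans a
model $m\subset L_2(P^X)$ of dimension $D$, and Empirical Risk Minimization
(ERM) returns
\[
\hat s_m\in\arg\min_{s\in m}\frac1n\sum_{i=1}^n\bigl(Y_i-s(X_i)\bigr)^2 .
\]
Its \textit{excess risk} is $\|\hat s_m-s_m\|_2^2$, where $s_m$ is the
projection of $s_*$ onto $m$. The benchmark for this quantity is $D/n$
\cite{Tsy03}.

Lecu\'e and Mendelson \cite{LM16} proved that ERM meets this benchmark when the
\textit{small-ball condition} of \cite{Men15},
\begin{equation}\label{sb}
\PP\bigl(|s(X)|\ge\kappa_0\|s\|_2\bigr)\ge\beta_0\qquad\text{for all }s\in m,
\end{equation}
holds with absolute constants $\kappa_0,\beta_0>0$. Saumard \cite{Sau18} tested
the condition on the standard bases of nonparametric statistics, under the
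uniform design. Histograms, piecewise polynomials and wavelets contain functions
with a small support, and this forces $\beta_0\lesssim D^{-1}$. For the Fourier
dictionary, the Fej\'er kernel gives $\beta_0\lesssim D^{-3/4}$ at fixed
$\kappa_0$. The true order in the Fourier case was left open.

Each of these arguments exhibits an explicit function, suited to one basis and
one design. One might therefore hope to do better with M\"untz polynomials, with
Gaussian kernels at well chosen centres, with the eigenfunctions of a
differential operator, or simply with another design. Such dictionaries share
one feature with the histogram, piecewise polynomial and Fourier dictionaries on
an interval: no function of the model changes sign more than $D-1$ times. We
call them \textit{Chebyshev dictionaries}, and we ask the following.
\begin{quote}
\textit{Is there a Chebyshev dictionary, and a design, for which the small-ball
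condition holds with absolute constants? If not, which one comes closest?}
\end{quote}

We answer in Section \ref{sec2}. For every Chebyshev dictionary, every design
and every $\kappa_0\le1$, condition \eqref{sb} implies
\begin{equation}\label{intro}
\beta_0\le C\,\frac{\ln(2D/\kappa_0)}{D}.
\end{equation}
The Fourier dictionary with uniform design attains this order. No smoothness,
boundedness or orthogonality is assumed, and the design may be singular or
discrete. Furthermore, a subspace of the model can satisfy \eqref{sb} with fixed
constants only if its codimension is at least $(\beta_0-o(1))D$.

The reason is that every Chebyshev model contains functions that are as sharply
localized, in measure, as the best localized trigonometric polynomials. For
polynomials, such functions are classical. They are obtained from powers of a
reproducing kernel or from potential theory \cite{IT90,ST97}. Both methods
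multiply or factorize functions, which cannot be done in a general Chebyshev
system, and we know of no earlier result in this generality. Our proof rests
instead on a curvature estimate for the minors of a totally positive matrix.

Inequality \eqref{intro} limits a method of proof, and does not say that ERM is
suboptimal. In Section \ref{sec3} we show that the same localized functions also
have a statistical cost. They limit the confidence level at which any estimator
can achieve the rate $D/n$. They also make the logarithm in the usual stability
condition $n\gtrsim D\ln D$ of \cite{CDL13,CM17} necessary, for every Chebyshev
model and every sampling density.

The proofs occupy Sections \ref{sec4} and \ref{sec5}. Throughout, $c$ and $C$
are positive absolute constants, which may change from one occurrence to the
next.

\section{The small-ball method for Chebyshev dictionaries}\label{sec2}

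We define the models in Section \ref{ss21} and state the localization theorem in
Section \ref{ss22}. The small-ball constants are deduced from it in Section
\ref{ss23}.

\subsection{Chebyshev models and the rate of ERM}\label{ss21}

From now on $\X$ is a Borel subset of $\R$ and $P^X$ is any probability on $\X$.
A model of dimension $D$ is the span of $D$ Borel functions that are linearly
independent in $L_2(P^X)$. The (quasi-)norms $\|\cdot\|_p$, $0<p\le\infty$,
refer to $P^X$.

\begin{definition}\label{defC}
A model $m$ of dimension $D$ is a \textbf{Chebyshev model} if there are no
$s\in m$ and points $x_0<\dots<x_D$ of $\X$ such that $s(x_{j-1})s(x_j)<0$ for
all $j=1,\dots,D$.
\end{definition}

These are the weak Chebyshev spaces of approximation theory, except that we do
not require continuity. Examples include algebraic and trigonometric
polynomials, piecewise polynomials on any partition into intervals, splines of
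any degree with any knots, M\"untz polynomials, real exponentials, arbitrary
translates of a Gaussian kernel, and the first $D$ eigenfunctions of a regular
Sturm--Liouville problem with separated boundary conditions; see
\cite{KS66,Sch07}. The class is stable under multiplication by a positive
function.

We recall Theorem A of \cite{LM16}. Assume \eqref{sb} and
$n\ge400^2D/\beta_0^2$. Assume also that $Y-s_m(X)$ is either bounded by
$\sigma$, or independent of $X$ with second moment at most $\sigma^2$. Then, with
probability at least $1-e^{-\beta_0^2n/4}-1/x$,
\begin{equation}\label{LM}
\|\hat s_m-s_m\|_2^2\le256\,V_0\,\frac{\sigma^2Dx}{n},
\qquad V_0=\beta_0^{-2}\kappa_0^{-4}.
\end{equation}

\subsection{Localized functions in a Chebyshev model}\label{ss22}

The following theorem is the main result of the paper.

\begin{theorem}\label{main}
Let $m\subset L_\infty(P^X)$ be a Chebyshev model of dimension $D$. For every
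integer $1\le k\le D$ and every real $L\ge1$, there exist a subspace
$V\subset m$ of dimension $k$ and a Borel function $\rho:\X\to[0,1]$ such that
\begin{equation}\label{env}
|s|\le k\,\rho^{L}\,\|s\|_\infty\quad P^X\text{-a.e., for all }s\in V,
\end{equation}
and
\begin{equation}\label{mass}
\E[\rho(X)]\le\frac{(\sqrt k+30\sqrt L)^2}{D}.
\end{equation}
\end{theorem}

In particular, outside a single set of probability $O((k+L)/D)$, all the
functions of $V$ are smaller than $ke^{-L}$ times their sup-norm. The theorem
does not say where this set lies, or that it is an interval. The case $k=1$
reads as follows.

\begin{corollary}\label{nik}
Let $m$ be a Chebyshev model of dimension $D$ and let $0<p\le1$. Then
\begin{equation}\label{nik2}
\inf_{s\in m\setminus\{0\}}\frac{\|s\|_p^p}{\|s\|_2^p}\le\frac{1922}{pD}\,D^{p/2}.
\end{equation}
If $m\subset L_\infty(P^X)$, then also
\begin{equation}\label{nikinf}
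\inf_{s\in m\setminus\{0\}}\frac{\|s\|_p^p}{\|s\|_\infty^p}\le\frac{961}{pD}.
\end{equation}
\end{corollary}

Under the uniform design, the Fourier model satisfies the Nikolskii inequality
$\|s\|_\infty^p\le C(1+pD)\|s\|_p^p$ \cite{MN80}. Hence \eqref{nikinf} is sharp
in both $p$ and $D$ when $pD\ge1$. Up to an absolute factor, no Chebyshev system,
under any measure, satisfies a better Nikolskii inequality than the trigonometric
system. This goes in the opposite direction to Remez-type inequalities such as
\cite{TY20,AS26}, which limit localization in specific spaces.

For $p=1$, and for a strict Chebyshev system of continuous functions containing
the constants, a bound of the form \eqref{nikinf} can be read from the quadrature
formulas of Markov and Krein \cite[Chapter II]{KS66}. To reach \eqref{intro},
however, one needs $p$ of order $1/\ln D$. Note also that the assumption on sign
changes is essential. By Kashin's theorem \cite{Kas77}, the histograms with $2D$
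equal cells have a subspace of dimension $D$ on which $\|s\|_1\ge c\|s\|_2$.

Here is the idea of the proof. As in weighted potential theory \cite{ST97}, the
space $V$ is spanned by Lagrange functions at interpolation nodes that maximize a
weighted determinant. These functions are dominated by the inverse of the weight,
so the task is to find a good weight. We let the density of the nodes decrease
somewhere, and we minimize the best average log-determinant plus an entropy
penalty. The three-term Pl\"ucker relation shows that the log-determinant is
uniformly curved in at least one of two directions, and this prevents the
minimizer from being spread out. Testing two conjugate directions together is an
idea borrowed from bounds on Steklov eigenvalues \cite{HPS74}.

\subsection{The optimal order of the small-ball constants}\label{ss23}

\subsubsection{An upper bound for all designs}

By Markov's inequality, $\beta_0\kappa_0^p$ is at most the left-hand side of
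\eqref{nik2}, as observed in \cite[Section 2.2]{Sau18}. Choosing
$1/p=\ln(e\sqrt D/\kappa_0)$ gives \eqref{intro}. It is proposed in \cite{Sau18}
to recover good constants by keeping only some directions of the model. The next
result shows what this costs if the retained directions form a linear space.

\begin{theorem}\label{thsb}
Let $m$ be a Chebyshev model of dimension $D$ and let $m'\subset m$ be a subspace
of codimension $r$, $0\le r<D$. If $m'$ satisfies the small-ball condition with
constants $\kappa_0\le1$ and $\beta_0$, then for every $\eps\in(0,1]$,
\begin{equation}\label{sbbound}
\beta_0\le(1+\eps)\frac rD+\frac{C}{\eps^2}\,\frac{\ln(2D/\kappa_0)}{D}.
\end{equation}
\end{theorem}

\begin{corollary}\label{corV}
If a Chebyshev model of dimension $D$ contains the constants, then for every
design and every pair $(\kappa_0,\beta_0)$ satisfying \eqref{sb}, the right-hand
side of \eqref{LM} is at least
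\[
c\,\frac{\sigma^2D^3x}{n\ln^2(2D)} .
\]
\end{corollary}

For the Fourier dictionary with uniform design, the lower bound in \cite{Sau18}
is of order $D^{5/2}/n$.

\subsubsection{Matching lower bounds}

Both terms of \eqref{sbbound} are needed. The second one is attained by the
Fourier dictionary.

\begin{proposition}\label{fourier}
Let $X$ be uniform on $[-\pi,\pi)$ and let $m$ consist of the trigonometric
polynomials of degree at most $l$, so that $D=2l+1$. Let $\beta_D(\kappa_0)$ be
the largest $\beta_0$ for which \eqref{sb} holds. Then
\[
\beta_D(\kappa_0)\ge\min\Bigl\{\frac12,\ \frac{\ln(D/\kappa_0)}{6D}\Bigr\}
\qquad\text{for }0<\kappa_0\le\frac12 .
\]
Moreover, for each fixed $\kappa_0\in(0,1)$,
\[
\beta_D(\kappa_0)\sim\frac{\ln D}{\pi D}\qquad\text{as }D\to\infty .
\]
\end{proposition}

This settles the question left open in \cite{Sau18}. The proposition itself is a
short consequence of the sharp Remez inequality of Tikhonov and Yuditskii
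\cite{TY20}. Together with Theorem \ref{thsb}, it shows that for
$\kappa_0\le1/2$, \textit{the Fourier dictionary with uniform design has the
largest small-ball constant among all Chebyshev dictionaries and all designs, up
to an absolute factor}. We do not determine the best such factor.

The coefficient of $r/D$ in \eqref{sbbound} cannot be taken below one. This
follows from a standard random subspace argument.

\begin{proposition}\label{hist}
Let $0<\beta_0<\alpha<1$. There is $\kappa_0>0$ such that, for all large $D$, the
model of histograms with $D$ equiprobable cells has a subspace of codimension
$\lfloor\alpha D\rfloor$ that satisfies the small-ball condition with constants
$(\kappa_0,\beta_0)$.
\end{proposition}

\section{Lower bounds for regression on Chebyshev models}\label{sec3}

We now turn to limitations that do not depend on the method of analysis. Section
\ref{ss31} concerns the excess risk and Section \ref{ss32} the empirical norm.

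\subsection{Deviations of the excess risk}\label{ss31}

\begin{theorem}\label{dev}
Let $m$ be a Chebyshev model of dimension $D$. Let $\PP_{s_*}$ denote the law of
the sample when $Y-s_*(X)$ is $\mathcal N(0,\sigma^2)$, $\sigma>0$, and
independent of $X$. For every $n\ge1$, every estimator $\hat s$ and every
$2\le t\le e^{cD}$,
\[
\sup_{s_*\in m}\PP_{s_*}\Bigl(\|\hat s-s_*\|_2^2\ge\frac{\sigma^2t}{n}\Bigr)
\ge\frac14\,t^{-Cn/D}.
\]
\end{theorem}

For the Fourier dictionary and bounded data, \cite{Sau18} proves that the excess
risk of ERM concentrates around a single value, which is $\sigma^2D/n$ when
$s_*\in m$ and the noise has variance $\sigma^2$. With a fixed design and
Gaussian noise, the probability of exceeding twice this value is a chi-square
tail, at most $e^{-cD}$. Theorem \ref{dev} with $t=2D$ shows that, for a random
design and large $D$, it is at least $\frac14\exp(-Cn\ln(2D)/D)$ in the worst
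case. The chi-square confidence level is thus out of reach when
$D\gg\sqrt{n\ln n}$, whatever the Chebyshev dictionary, the design and the
estimator.

The link between minimax risks and the lower tail of the empirical Gram matrix is
known for general linear models \cite{Mou22,EME24}. What Theorem \ref{main} adds
is a bound that holds uniformly over our class.

\subsection{Necessity of logarithmic oversampling}\label{ss32}

The smallest eigenvalue of the empirical Gram matrix, in an orthonormal basis of
$m$, is
\[
\Lambda_n=\inf\Bigl\{\frac1n\sum_{i=1}^ns(X_i)^2\ ;\ s\in m,\ \|s\|_2=1\Bigr\}.
\]
If $\|s\|_\infty\le L_0\sqrt D\|s\|_2$ on $m$, which is Assumption (\textbf{A1})
of \cite{Sau18}, the matrix Chernoff inequality gives $\Lambda_n\ge1/2$ with high
probability once $n\ge CL_0^2D\ln D$ \cite{CDL13}. Any model can be brought to
this case by sampling from a suitable density and reweighting \cite{CM17}. For
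histograms the logarithm is that of the coupon collector. The survey \cite{KU26}
raises, for several recovery problems, the question of when logarithmic
oversampling is really needed. For the stability of least squares on a Chebyshev
model, it always is.

\begin{theorem}\label{gram}
For every Chebyshev model of dimension $D$, every design and every $n\ge D$,
\[
\E\bigl[\min\{\Lambda_n,1\}\bigr]\le C\,D^{-cD/n}.
\]
\end{theorem}

So if $\PP(\Lambda_n\ge\eta)\ge1/2$ for some $\eta\in(0,1/2]$, then
$n\ge cD\ln D/\ln(1/\eta)$. Importance sampling does not help. Indeed, drawing
the points from a density $v>0$ with respect to $P^X$, and weighting them by
$1/v$, amounts to using the Chebyshev model $m/\sqrt v$ under the design $vP^X$.

\section{Proofs related to Section \ref{sec2}}\label{sec4}

\subsection{Proof of Theorem \ref{main}}

If $(\sqrt k+30\sqrt L)^2\ge D$, we can take $\rho\equiv1$. We therefore assume
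\begin{equation}\label{small}
(\sqrt k+30\sqrt L)^2<D .
\end{equation}
Write $[N]=\{1,\dots,N\}$. For $v\in\R^N$ and $I\subset[N]$, set
$v(I)=\sum_{i\in I}v_i$. A subspace $U\subset\R^N$ of dimension $D$ is
\textit{totally positive} if it is the row space of a $D\times N$ matrix whose
maximal minors $\Delta(S)$, $S\subset[N]$, $|S|=D$, are all positive. The known
facts that we need about such spaces are gathered in Section \ref{tools}. We
first reduce the theorem to the following finite statement.

\begin{proposition}\label{disc}
Assume \eqref{small} and $N\ge4D$. If $U\subset\R^N$ is totally positive of
dimension $D$, there are a subspace $U_0\subset U$ of dimension $k$ and
$\rho\in[0,1]^N$ such that
\[
|v_i|\le k\rho_i^L|v|_\infty\quad(v\in U_0,\ i\in[N]),\qquad
\frac1N\sum_{i=1}^N\rho_i\le\frac{(\sqrt k+30\sqrt L)^2}{D}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem \ref{main}]
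Let $\xi:(0,1)\to\R$ be the quantile function of $P^X$, so that $\xi(t)\in\X$ for
almost every $t$. Let $N$ be a power of two. For $s\in m$, let $E_Ns\in\R^N$ be
the vector of the averages of $s\circ\xi$ over the intervals $((i-1)/N,i/N)$. We
identify vectors with step functions. By martingale convergence,
$E_Ns\to s\circ\xi$ almost everywhere and in $L_1$. Thus $E_N$ is injective on
$m$ for large $N$.

If $E_Ns$ changed sign $D$ times, we could pick $t_0<\dots<t_D$ at which
$s\circ\xi$ strictly alternates in sign. Since $\xi$ is nondecreasing, this would
contradict Definition \ref{defC}. By (\textbf{T1}) below, $E_Nm$ is therefore the
row space of a matrix with nonnegative maximal minors, not all zero.

Let $G_N$ be the matrix of (\textbf{T2}), with each row normalized to have sum
one. Choose its parameter so small that $|G_Nv-v|_\infty\le|v|_\infty/N$ for all
$v$, and put $T_N=G_NE_N$. By the Cauchy--Binet formula, $T_Nm$ is totally
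positive of dimension $D$. Also $|T_Ns|_\infty\le\|s\|_\infty$, and
$T_Ns\to s\circ\xi$ almost everywhere. Proposition \ref{disc} yields subspaces
$V_N\subset m$ of dimension $k$ and step functions $\rho_N$, with integral at
most the right-hand side of \eqref{mass}, such that
\[
|T_Ns|\le k\rho_N^L\|s\|_\infty\qquad(s\in V_N).
\]
Along a subsequence, orthonormal bases of $V_N$ converge to an orthonormal basis
of a subspace $V$. Each $s\in V$ is a limit of elements $s_N\in V_N$. Expanding
in a fixed basis of $m$, we see that $T_Ns_N(t)\to s(\xi(t))$ for all $t$ outside
a null set that does not depend on $s$. Hence the Borel function
\[
\rho(x)=\min\Bigl\{1,\ \sup_{s\in V,\ \|s\|_\infty=1}\bigl(|s(x)|/k\bigr)^{1/L}\Bigr\}
\]
satisfies $\rho\circ\xi\le\liminf_N\rho_N$ almost everywhere. Fatou's lemma gives
\eqref{mass}, and \eqref{env} holds by the definition of $\rho$.
\end{proof}

To prove Proposition \ref{disc}, fix a matrix with positive maximal minors
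$\Delta(S)$ whose rows span $U$. The polytope
$\Sigma=\{\nu\in[0,1]^N;\ \nu([N])=D\}$ has the vectors $\one_S$, $|S|=D$, as
vertices. For $\nu\in\Sigma$, define
\begin{equation}\label{Phi}
\Phi(\nu)=\max\bigl\{\E[\ln\Delta(S)]\ ;\ S\text{ a random $D$-subset of }[N]
\text{ with }\E[\one_S]=\nu\bigr\}.
\end{equation}
As the value of a linear program, $\Phi$ is the minimum of finitely many affine
functions. It is thus concave and Lipschitz, and has a supergradient at every
point. Note that $\Phi(\one_S)=\ln\Delta(S)$. The key estimate is the following
lower bound on its curvature, which is proved after the proposition.

\begin{lemma}\label{curv}
Let $L\ge1$, $\nu\in\Sigma$ and $\omega\in\R^N$. Assume that
$0<\omega_i\le\nu_i\le1/2$ for all $i$ and that $\omega([N])\ge200L$. Then there
is $\delta\in\R^N$, with $\delta([N])=0$ and $|\delta_i|\le\omega_i$ for all $i$,
such that
\[
\sum_{i=1}^N\frac{\delta_i^2}{\omega_i}\le\frac1{3L}
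\qquad\text{and}\qquad
\Phi(\nu+\delta)+\Phi(\nu-\delta)-2\Phi(\nu)\le-\ln2 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition \ref{disc}]
Set
\[
\eps=\frac{30\sqrt L}{\sqrt k+30\sqrt L},\qquad
M=\frac{k}{1-\eps}+\frac{400L}{\eps},\qquad
\gamma=\frac{D+\eps M}{N}.
\]
We have
\begin{equation}\label{id}
\frac k{1-\eps}+\frac{900L}{\eps}=(\sqrt k+30\sqrt L)^2 .
\end{equation}
So $M<D$ by \eqref{small}, and $D/N\le\gamma\le1/2$.

\textit{Step 1: choice of the weight.} Let
$\mathcal Q=\{q\in[0,1]^N;\ \gamma\sum_iq_i=M\}$. This set contains a constant
vector with entries in $(0,1)$. For $q\in\mathcal Q$, the vector $\nu^q$ with
entries $\gamma(1-\eps q_i)$ belongs to $\Sigma$. With
$\eta(x)=x\ln x+(1-x)\ln(1-x)$, let $q$ be a minimizer over $\mathcal Q$ of
\[
J(q)=\Phi(\nu^q)+\eps\gamma L\sum_{i=1}^N\eta(q_i).
\]
Then $q\in(0,1)^N$. Otherwise a small move towards the constant vector would
decrease $J$, because $\Phi$ is Lipschitz while $\eta$ decreases with infinite
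slope away from $0$ and $1$.

Write $\nu=\nu^q$ and let $\phi$ be a supergradient of $\Phi$ at $\nu$. For all
$q'\in\mathcal Q$,
\[
J(q)\le J(q')\le\Phi(\nu)-\eps\gamma\langle\phi,q'-q\rangle
+\eps\gamma L\sum_i\eta(q_i'),
\]
with equalities at $q'=q$. So $q$ minimizes the right-hand side on $\mathcal Q$,
and $\phi_i-L\eta'(q_i)$ does not depend on $i$. Adding a constant vector to
$\phi$ gives another supergradient on $\Sigma$. We may thus assume that
\begin{equation}\label{phi}
\phi_i=L\ln\frac{q_i}{1-q_i}\qquad(i\in[N]).
\end{equation}

\textit{Step 2: the minimizer is close to an indicator.} Put
$\omega_i=\eps\gamma q_i(1-q_i)$, so that $0<\omega_i\le\nu_i\le1/2$. Suppose
that $\omega([N])\ge200L$. Take $\delta$ from Lemma \ref{curv} and set
$u=\delta/(\eps\gamma)$. As $|u_i|\le q_i(1-q_i)$, we have
$q\pm u\in\mathcal Q$, and $\nu^{q\pm u}=\nu\mp\delta$. Bounding the
Kullback--Leibler divergence of two Bernoulli laws by their $\chi^2$ divergence
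gives
\[
\eta(q_i\pm u_i)\le\eta(q_i)\pm\eta'(q_i)u_i+\frac{u_i^2}{q_i(1-q_i)}.
\]
Therefore
\[
J(q+u)+J(q-u)-2J(q)\le-\ln2+2L\sum_i\frac{\delta_i^2}{\omega_i}
\le-\ln2+\frac23<0,
\]
which contradicts the minimality of $q$. Hence
\begin{equation}\label{layer}
\gamma\sum_iq_i(1-q_i)<\frac{200L}{\eps}.
\end{equation}
Define $\rho_i=\min\{1,q_i/(1-q_i)\}$ and $T=\{i;\ q_i\ge1/2\}$. Treating the
cases $i\in T$ and $i\notin T$ separately, one checks that
\[
q_i-2q_i(1-q_i)\le\one_T(i)\le\rho_i\le q_i+2q_i(1-q_i).
\]
By \eqref{layer} and \eqref{id}, it follows that
\[
\frac DN\sum_i\rho_i\le\gamma\sum_i\rho_i\le M+\frac{400L}\eps
\le(\sqrt k+30\sqrt L)^2
\]
and that
\[
\nu(T)\ge(1-\eps)\gamma|T|\ge(1-\eps)\Bigl(M-\frac{400L}\eps\Bigr)=k .
\]

\textit{Step 3: interpolation.} By the supergradient inequality, every
$D$-subset $S$ satisfies
\[
\ln\Delta(S)-\phi(S)\le\Phi(\nu)-\langle\phi,\nu\rangle .
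\]
For a random set attaining the maximum in \eqref{Phi}, equality holds in
expectation, hence almost surely. This random set also satisfies
$\E|S\cap T|=\nu(T)\ge k$. So there is a set $S$ that maximizes
$\Delta(S)e^{-\phi(S)}$ and has $|S\cap T|\ge k$.

For $j\in S$, let $\ell^j$ be the vector of $U$ equal to $1$ at $j$ and to $0$ on
$S\setminus\{j\}$. For $i\notin S$, Cramer's rule gives
\[
|\ell^j_i|=\frac{\Delta\bigl((S\setminus\{j\})\cup\{i\}\bigr)}{\Delta(S)}
\le e^{\phi_i-\phi_j},
\]
and the bound is obvious for $i\in S$. Choose $T_0\subset S\cap T$ with $k$
elements, and let $U_0$ be the span of the $\ell^j$, $j\in T_0$. By \eqref{phi},
$\phi_j\ge0$ on $T_0$. Any $v\in U_0$ equals $\sum_{j\in T_0}v_j\ell^j$, so
$|v_i|\le ke^{\phi_i}|v|_\infty$. We also have $|v_i|\le|v|_\infty$. Since
$\min\{1,e^{\phi_i}\}=\rho_i^L$, the proof is complete.
\end{proof}

It remains to prove Lemma \ref{curv}. Call \textit{height} a function
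$H:\Z\to\Z$ such that $H(i)-H(i-1)\in\{0,1\}$ and $H(i+N)=H(i)+D$ for all $i$. A
height determines the $D$-subset $S(H)=\{i\in[N];\ H(i)>H(i-1)\}$, and each
$D$-subset determines its height up to an additive integer. Heights are stable
under the pointwise maximum $\vee$ and minimum $\wedge$. We write
$F(H)=\ln\Delta(S(H))$.

Vectors of $\R^N$ and indicator functions are extended $N$-periodically to $\Z$.
If $\nu\in\Sigma$ and $h:\Z\to\R$ has increments $h(i)-h(i-1)=\nu_i$, then
$\lfloor h+\theta\rfloor$ is a height for each real $\theta$. Lemma \ref{sort}
below states that, for all heights $H,H'$ and all such $\nu$ and $h$,
\begin{gather}
F(H\vee H')+F(H\wedge H')\ge F(H)+F(H'),\label{super}\\
\Phi(\nu)=\int_0^1F(\lfloor h+\theta\rfloor)\,d\theta .\label{lov}
\end{gather}

\begin{proof}[Proof of Lemma \ref{curv}]
Multiplying the columns and one row of the matrix by positive numbers keeps the
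minors positive, and can add any affine function to $\Phi$. This does not affect
the statement. Subtracting a supporting affine function, we may therefore assume
that $\Phi\le0=\Phi(\nu)$. In particular $F\le0$. Let $h$ have increments $\nu$.
By \eqref{lov}, $F(\lfloor h+\theta\rfloor)=0$ for almost every $\theta$.

\textit{Two test directions.} Cut $[N]$ into consecutive intervals
$I_1,\dots,I_8$ with $\omega(I_j)\ge24L$. This is possible because the first
seven can be given masses in $[24L,25L)$. Set
\[
\delta_i=2\omega_i\Bigl(\frac{\one_{I_8}(i)}{\omega(I_8)}
-\frac{\one_{I_4}(i)}{\omega(I_4)}\Bigr),\qquad
\delta_i'=2\omega_i\Bigl(\frac{\one_{I_2}(i)}{\omega(I_2)}
-\frac{\one_{I_6}(i)}{\omega(I_6)}\Bigr).
\]
The vector $\delta$ has sum zero, $|\delta_i|\le\omega_i$, and
$\sum_i\delta_i^2/\omega_i\le8/(24L)=1/(3L)$. The same holds for $\delta'$. In
particular $\nu\pm\delta$ and $\nu\pm\delta'$ belong to $\Sigma$. The vectors
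$\delta$ and $\delta'$ are the increments of periodic functions $g$ and $g'$ with
\begin{align*}
g&=1\ \text{ on }I_1\cup I_2\cup I_3, & g&=-1\ \text{ on }I_5\cup I_6\cup I_7,\\
g'&=1\ \text{ on }I_3\cup I_4\cup I_5, & g'&=-1\ \text{ on }I_7\cup I_8\cup I_1 .
\end{align*}

Fix $\theta$ such that $H=\lfloor h+\theta\rfloor$ satisfies $F(H)=0$. Write
$S=S(H)$ and $H_f=\lfloor h+f+\theta\rfloor$ for $f\in\{\pm g,\pm g'\}$. The
number $|S\cap I_j|$ differs from $\nu(I_j)$ by less than one, and
$24\le\nu(I_j)\le|I_j|/2$. So we can pick
\[
a\in I_1\setminus S,\qquad b\in I_3\cap S,\qquad
c\in I_5\setminus S,\qquad d\in I_7\cap S .
\]
Let $Z=S\setminus\{b,d\}$ and abbreviate $Z\cup\{i,j\}$ to $Zij$. Then
$\Delta(Zbd)=1$. By (\textbf{T3}), there is $\chi\in(0,1)$ such that
\begin{equation}\label{chi}
\frac{\Delta(Zad)\Delta(Zbc)}{\Delta(Zac)}=\chi,\qquad
\frac{\Delta(Zab)\Delta(Zcd)}{\Delta(Zac)}=1-\chi .
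\end{equation}

\textit{The first direction.} Put $A=H\vee H_g$ and $B=H\vee H_{-g}$. Since
$F\le0=F(H)$, inequality \eqref{super} gives $F(H_g)\le F(A)$ and
$F(H_{-g})\le F(B)$. Moreover $A\wedge B=H$, because $A>H$ only where $g>0$, and
$B>H$ only where $g<0$. The functions
\[
A_0=H+\one_{[a,b)},\qquad B_0=H+\one_{[c,d)},\qquad A_0\vee B_0
\]
are heights of the sets $Zad$, $Zbc$ and $Zac$ respectively. By the values of
$g$, we have $H\le A_0\le A$ and $H\le B_0\le B$. Applying \eqref{super} to the
pairs $(A,A_0\vee B)$ and $(B,A_0\vee B_0)$, we obtain
\begin{align*}
F(A)+F(A_0\vee B)&\le F(A\vee B)+F(A_0),\\
F(B)+F(A_0\vee B_0)&\le F(A_0\vee B)+F(B_0).
\end{align*}
Add these inequalities and use $F(A\vee B)\le0$. By \eqref{chi},
\begin{equation}\label{d1}
F(H_g)+F(H_{-g})\le F(A_0)+F(B_0)-F(A_0\vee B_0)=\ln\chi .
\end{equation}

\textit{The second direction.} We repeat the argument with $\vee$ and $\wedge$
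exchanged, which leaves \eqref{super} unchanged. Put $A'=H\wedge H_{-g'}$ and
$B'=H\wedge H_{g'}$, so that $A'\vee B'=H$. The functions
\[
A_0'=H-\one_{[b,c)},\qquad B_0'=H-\one_{[d,a+N)},\qquad A_0'\wedge B_0'
\]
are heights of $Zcd$, $Zab$ and $Zac$ respectively. They satisfy
$A'\le A_0'\le H$ and $B'\le B_0'\le H$. Hence
\begin{equation}\label{d2}
F(H_{g'})+F(H_{-g'})\le F(A_0')+F(B_0')-F(A_0'\wedge B_0')=\ln(1-\chi).
\end{equation}

We now add \eqref{d1} and \eqref{d2}, use $\chi(1-\chi)\le1/4$, and integrate in
$\theta$. By \eqref{lov},
\[
\Phi(\nu+\delta)+\Phi(\nu-\delta)+\Phi(\nu+\delta')+\Phi(\nu-\delta')\le-2\ln2 .
\]
One of the vectors $\delta,\delta'$ therefore has the required properties.
\end{proof}

\subsubsection{Tools from total positivity}\label{tools}

We have used three classical facts.

\begin{itemize}
\item[(\textbf{T1})] (Gantmacher--Krein; see \cite[Theorem 1.1]{Kar17}.) If every
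vector in the row space of a $D\times N$ matrix of rank $D$ changes sign at most
$D-1$ times, zeros being ignored, then all nonzero maximal minors of the matrix
have the same sign.

\item[(\textbf{T2})] (See \cite[Chapter I]{KS66}.) For $0<\tau<1$, all minors of
the matrix $(\tau^{(i-j)^2})_{i,j\in[N]}$ are positive.

\item[(\textbf{T3})] (Three-term Pl\"ucker relation.) If $|Z|=D-2$ and $a,b,c,d$
are distinct points of $[N]\setminus Z$ in cyclic order, then
\[
\Delta(Zac)\Delta(Zbd)=\Delta(Zab)\Delta(Zcd)+\Delta(Zad)\Delta(Zbc).
\]
\end{itemize}

The last tool is also essentially known. Inequality \eqref{super} is one of
Skandera's inequalities \cite{Ska04}. Formula \eqref{lov} is an extension formula
in the style of Lov\'asz \cite{Lov83}, and expresses the result of Farber and
Postnikov \cite{FP16} that the largest minors are indexed by interlacing sets. We
include a direct proof.

\begin{lemma}\label{sort}
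If $0<D<N$ and all the minors $\Delta(S)$ are positive, then \eqref{super} and
\eqref{lov} hold.
\end{lemma}

\begin{proof}
We first show that if $G\le G'$ are distinct heights, then $G+\one_{\{i\}}$ is a
height below $G'$ for some $i$. Choose $i$ minimizing the periodic function
$G(i)-iD/N$ on the set $\{G<G'\}$. If $G(i-1)=G(i)-1$, then $i-1$ belongs to this
set and gives a smaller value. If $G(i+1)=G(i)$, the same is true of $i+1$. Thus
$G(i-1)=G(i)=G(i+1)-1$, which proves the claim.

Next, suppose that $G$, $G+\one_{\{i\}}$ and $G+\one_{\{j\}}$ are heights, with
$i\not\equiv j$ modulo $N$. Then, modulo $N$, the points $i,j$ lie outside $S(G)$
and the points $i+1,j+1$ lie in $S(G)$. Applying (\textbf{T3}) to $(i,i+1,j,j+1)$
and dropping the first product on the right gives
\begin{equation}\label{diamond}
F(G+\one_{\{i\}}+\one_{\{j\}})+F(G)\ge F(G+\one_{\{i\}})+F(G+\one_{\{j\}}).
\end{equation}
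By the claim, we can join $H\wedge H'$ to $H$ by a chain of heights $(A_p)$, and
to $H'$ by a chain $(B_r)$, raising one point at each step. The two chains raise
disjoint sets of points. So \eqref{diamond} applies to each elementary square of
the array $(A_p\vee B_r)$. Summing over these squares gives \eqref{super}.

To prove \eqref{lov}, let $R(H)=\sum_{i,j\in[N]}(H(i)-H(j))^2$, which depends
only on $S(H)$. Among the laws attaining the maximum in \eqref{Phi}, choose one
that minimizes $\E[R]$. Suppose that two sets in its support have incomparable
heights $H$ and $H'$. Transfer a small equal mass from these two sets to
$S(H\vee H')$ and $S(H\wedge H')$. This preserves $\E[\one_S]$, and the new law is
still optimal by \eqref{super}. But with $u=H-H'$,
\[
R(H\vee H')+R(H\wedge H')-R(H)-R(H')=2\sum_{i,j\in[N]}\min\{u(i)u(j),0\}<0,
\]
a contradiction. All the heights of the sets in the support are therefore
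comparable, and we can choose one for each set so that
$H_1\le\dots\le H_r\le H_1+1$.

Let $p_1,\dots,p_r$ be the corresponding probabilities. The function
$\bar h=\sum_jp_jH_j$ has increments $\nu$, and
$\lfloor\bar h+\theta\rfloor=H_j$ when
$p_1+\dots+p_{j-1}\le\theta<p_1+\dots+p_j$. This proves \eqref{lov} for $\bar h$.
Finally, $h-\bar h$ is constant and the integrand of \eqref{lov} is $1$-periodic
in $\theta$, so \eqref{lov} holds for $h$.
\end{proof}

\subsection{Proofs of the other results of Section \ref{sec2}}\label{ss42}

We pass from $L_\infty$ to $L_2$ by the usual change of density; see for instance
\cite{CM17}. Let $(\varphi_j)_{j=1}^D$ be an orthonormal basis of the Chebyshev
model $m$, and set
\[
K=\sum_{j=1}^D\varphi_j^2,\qquad w=\frac12\Bigl(1+\frac KD\Bigr),\qquad
\lambda=wP^X .
\]
Then $\lambda$ is a probability and $P^X\le2\lambda$. By the Cauchy--Schwarz
inequality, $s^2/w\le2D\|s\|_2^2$ for all $s\in m$. Thus $m/\sqrt w$ is a bounded
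Chebyshev model under any probability $\mu$ equivalent to $P^X$. Given $k$, $L$
and $\mu$, Theorem \ref{main} provides a subspace $V\subset m$ of dimension $k$
and $\rho:\X\to[0,1]$ such that
\begin{equation}\label{env2}
|s|\le k\sqrt{2Dw}\,\rho^L\|s\|_2\ \text{ a.e. for }s\in V,\qquad
\int\rho\,d\mu\le\frac{(\sqrt k+30\sqrt L)^2}{D}.
\end{equation}

\begin{proof}[Proof of Corollary \ref{nik}]
Take $k=1$ and $L=1/p$, so that $(\sqrt k+30\sqrt L)^2\le961/p$. Raising
\eqref{env} to the power $p$ and integrating gives \eqref{nikinf}. For
\eqref{nik2}, use \eqref{env2} with $\mu=\lambda$. Since $2w\ge1$, we have
$(2w)^{p/2}\le2w$. Hence $\|s\|_p^p\le2D^{p/2}\|s\|_2^p\int\rho\,d\lambda$ for
$s\in V$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thsb}]
Let $\tau=\frac12\ln(1+\eps)$, which lies in $[\eps/4,1]$. Apply \eqref{env2}
with $\mu=P^X$, $k=r+1$ and $L=\tau^{-1}\ln(3D^2/\kappa_0)\ge1$. There is
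$s\in V\cap m'$ with $\|s\|_2=1$. Almost everywhere on
$\{\rho\le e^{-\tau},\ K\le D^2\}$, we have $w\le D$, and so
\[
|s|\le\sqrt2\,D^2e^{-\tau L}<\kappa_0 .
\]
As $\E[K(X)]=D$, Markov's inequality gives
\[
D\beta_0\le e^{\tau}(\sqrt k+30\sqrt L)^2+1
\le e^\tau\Bigl((1+\tau)k+900\Bigl(1+\frac1\tau\Bigr)L\Bigr)+1 .
\]
Since $e^\tau(1+\tau)\le1+\eps$, this implies \eqref{sbbound}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{corV}]
Taking $s\equiv1$ in \eqref{sb} shows that $\kappa_0\le1$. By Theorem \ref{thsb}
with $r=0$, we get
$D\beta_0\kappa_0^2\le C\kappa_0^2\ln(2D/\kappa_0)\le C\ln(2D)$. Thus
$V_0\ge cD^2/\ln^2(2D)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{fourier}]
Let $T_{2l}$ be the Chebyshev polynomial of degree $2l$. Theorem 1.1 of
\cite{TY20} states that if $s\in m$ and $\PP(|s(X)|>1)\le\beta$ with
$0<\beta<1$, then $\|s\|_\infty\le T_{2l}(\sec(\pi\beta/2))$. For $0<u<\pi/2$, we
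have $T_{2l}(\sec u)=\cosh\bigl(2l\int_0^u\sec t\,dt\bigr)$, so that
\begin{equation}\label{cheb}
\tfrac12e^{2lu}\le T_{2l}(\sec u)\le e^{2lu\sec u}.
\end{equation}

Let $\|s\|_2=1$ and $\beta=\PP(|s(X)|\ge\kappa_0)$, which is positive since
$\kappa_0<1$. Suppose that $\beta\le1/2$. Applying the above to $s/\kappa_0$
gives
\begin{equation}\label{rem}
1-\kappa_0^2\le\beta\|s\|_\infty^2
\le\beta\kappa_0^2\exp\bigl(\pi D\beta\sec(\pi\beta/2)\bigr).
\end{equation}
If $\kappa_0\le1/2$, it follows that
$D/\kappa_0\le D\beta e^{\sqrt2\pi D\beta}\le e^{6D\beta}$. This is the first
assertion.

Now fix $\kappa_0,\eps\in(0,1)$. The right-hand side of \eqref{rem} tends to zero
as $D\to\infty$, uniformly in $\beta\le(1-\eps)\ln D/(\pi D)$. So
$\beta_D(\kappa_0)\ge(1-\eps)\ln D/(\pi D)$ for large $D$.

Conversely, let $u=(1+\eps)\ln D/(2D)$ and $s(x)=T_{2l}(\cos(x/2)/\cos u)$. This
function belongs to $m$ because $T_{2l}$ is even, and $|s(x)|\le1$ for
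$2u\le|x|\le\pi$. Since $K\equiv D$ for the Fourier model, \eqref{cheb} gives
\[
\|s\|_2\ge\frac{s(0)}{\sqrt D}\ge\frac{e^{2lu}}{2\sqrt D}\longrightarrow\infty .
\]
For large $D$, we thus have $\kappa_0\|s\|_2>1$ and
$\beta_D(\kappa_0)\le2u/\pi=(1+\eps)\ln D/(\pi D)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{hist}]
Identify the model with $\R^D$. Let $r=\lfloor\alpha D\rfloor$ and
$j=\lfloor\beta_0D\rfloor$, and let $G$ be an $r\times D$ standard Gaussian
matrix. With probability tending to one, it has rank $r$ and operator norm at
most $3\sqrt D$. By \cite[Proposition A.3]{HMT11}, the least singular value of a
given $r\times j$ submatrix is below $u$ with probability at most
$(eu\sqrt r/(r-j+1))^{r-j+1}$. Since $r-j+1\ge(\alpha-\beta_0)D$, this is at most
$3^{-D}$ for $u=\tau\sqrt D$, if $\tau=\tau(\alpha,\beta_0)\in(0,1)$ is small
enough. By a union bound, we can fix $G$ for which, in addition, all these
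submatrices have least singular value at least $\tau\sqrt D$.

Take $\kappa_0=\tau/4$ and $x\in\ker G$ with $|x|_2^2=D$. Suppose that
$|x_i|<\kappa_0$ outside a set $T$ of $j$ indices. From
$G(x\one_T)=-G(x\one_{T^c})$ we get $\tau\sqrt{1-\kappa_0^2}\le3\kappa_0$, which
is false. So $|x_i|\ge\kappa_0$ for at least $j+1>\beta_0D$ indices, and $\ker G$
is the required subspace.
\end{proof}

\section{Proofs related to Section \ref{sec3}}\label{sec5}

We keep the notation of Section \ref{ss42}. Since the measure $\mu$ in
\eqref{env2} is free, a localized function can be placed away from a given set.

\begin{lemma}\label{needle}
There is an absolute constant $C_0\ge1$ with the following property. For every
Chebyshev model $m$ of dimension $D$, every $L\ge1$ and every Borel set
$W\subset\X$, there are $s\in m$ with $\|s\|_2=1$ and a Borel set $\Omega$,
disjoint from $W$, such that
\[
P^X(\Omega)\le2\lambda(\Omega)\le\frac{C_0L}{D},\qquad
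\int_{\Omega^c}s^2\,dP^X\le C_0\bigl(e^{-L}+L\lambda(W)\bigr).
\]
\end{lemma}

\begin{proof}
Apply \eqref{env2} with $k=1$ and $\mu=\frac12(\lambda+\lambda(\cdot\,|\,W))$, or
with $\mu=\lambda$ if $\lambda(W)=0$. Then
\[
\int\rho\,d\lambda\le\frac{1922L}D,\qquad
\int_W\rho\,d\lambda\le\frac{1922L}D\,\lambda(W).
\]
Let $s\in V$ have norm one and put $\Omega=\{\rho>1/e\}\setminus W$. By Markov's
inequality, $\lambda(\Omega)\le1922eL/D$. Moreover,
\[
\int_{\Omega^c}s^2\,dP^X\le2D\int_{\Omega^c}\rho^{2L}\,d\lambda
\le3844L\bigl(e^{1-2L}+\lambda(W)\bigr).
\]
As $Le^{-L}\le1$, the constant $C_0=3844e$ is suitable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dev}]
Apply Lemma \ref{needle} with $W=\emptyset$ and $L=\ln(8C_0t)$. Then
$\int_{\Omega^c}s^2dP^X\le1/(8t)$. Since $t\ge2$, we also have
$P^X(\Omega)\le C_1\ln t/D$ for an absolute constant $C_1$. This is at most $1/2$
if we choose $c=1/(2C_1)$ in the statement. The event $\mathcal E$ that no $X_i$
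falls in $\Omega$ then has probability at least
\[
e^{-2nP^X(\Omega)}\ge t^{-2C_1n/D}.
\]

We use Le Cam's two-point method with $s_\pm=\pm\sigma\sqrt{t/n}\,s$.
Conditionally on $\mathcal E$, the Kullback--Leibler divergence between the two
laws of the sample is
\[
2t\,\E\bigl[s(X)^2\,\big|\,X\notin\Omega\bigr]\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two
events $\{\|\hat s-s_\pm\|_2<\sigma\sqrt{t/n}\}$ are disjoint. So for one of the
two signs,
$\PP_{s_\pm}(\|\hat s-s_\pm\|_2^2\ge\sigma^2t/n\mid\mathcal E)\ge1/4$, and the
result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gram}]
Set $L=D\ln D/(8C_0n)$, so that $D\ge e^{8L}$. It suffices to prove that
$\E[\min\{\Lambda_n,1\}]\le Ce^{-L}$, and we may assume that $L\ge1$.

Apply Lemma \ref{needle} $\lceil\sqrt D\rceil$ times, taking for $W$ the union of
the sets already built. At each step $\lambda(W)\le C_0L/\sqrt D\le C_0Le^{-4L}$.
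We obtain disjoint sets $\Omega_j$ and functions $s_j\in m$ of norm one such that
\[
P^X(\Omega_j)\le\frac{\ln D}{8n}\le\frac12,\qquad
\int_{\Omega_j^c}s_j^2\,dP^X\le Ce^{-L}.
\]

Let $R$ be the number of sets $\Omega_j$ that contain no sample point. Each set
is missed with probability at least $e^{-2nP^X(\Omega_j)}\ge D^{-1/4}$, so
$\E[R]\ge D^{1/4}$. These events are negatively correlated, because
$1-a-b\le(1-a)(1-b)$ for $a,b\ge0$. The variance of $R$ is therefore at most
$\E[R]$, and Chebyshev's inequality gives
\[
\PP(R=0)\le D^{-1/4}\le e^{-L}.
\]

On $\{R>0\}$, let $\hat\jmath$ be the smallest index of a missed set. Let $B_j$
be the event that $j$ is the smallest or the second smallest index of a set
missed by $X_2,\dots,X_n$. It is independent of $X_1$, and
$\sum_j\PP(B_j)\le2$. Since $X_1$ lies in at most one of the sets,
$\{\hat\jmath=j\}\subset B_j\cap\{X_1\notin\Omega_j\}$. By exchangeability of the
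sample,
\[
\E\bigl[\Lambda_n\one_{\{R>0\}}\bigr]
\le\sum_j\E\bigl[s_j(X_1)^2\one_{\{\hat\jmath=j\}}\bigr]
\le\sum_j\PP(B_j)\int_{\Omega_j^c}s_j^2\,dP^X\le Ce^{-L}.
\]
Adding $\PP(R=0)$ completes the proof.
\end{proof}

\end{document}
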